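# Limits of Information Design for Hybrid Work under Polynomial Planner Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner who controls public information about infection risk can influence how many workers attend a shared workplace. Shah, Amin and Jaillet showed that, for Lipschitz risk-dependent preferences, a mechanism whose value is within $\epsilon$ of the optimum can be computed in time polynomial in $1/\epsilon$. We ask how far this guarantee can be strengthened.

We fix a uniform scalar risk, uniform worker values and linear infection costs. The planner's utility is a strictly concave polynomial in two variables with rational coefficients. We construct one such polynomial for which optimal mechanisms exist, but no algorithm can approximate an optimal outcome to every prescribed accuracy. We also show that comparing the optimal value with a rational threshold is undecidable, even under a fixed (large) bound on the degree. When the degree is part of the input, computing the optimal value to a given number of bits is PSPACE-hard, and polynomial space suffices.

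For this class, closeness in value therefore cannot be upgraded to closeness of outcomes or to exact values. The value can be approximated in time polynomial in the input size and $\log(1/\epsilon)$ if and only if $\mathrm{P}=\mathrm{PSPACE}$.

## 1 Introduction

### 1.1 Motivation and Focus

Public announcements about disease risk offer a way to manage workplace occupancy without enforcing capacity limits. Shah et al. (2023) model such announcements as Bayesian persuasion about a continuous risk parameter. For state-independent occupancy targets, they give closed-form mechanisms in three of four regimes. For preferences that depend on the true risk, they discretize the problem and solve a linear program. Their Theorem 2 shows that grids with $O(1/\epsilon)$ points yield an $\epsilon$-optimal mechanism.

This result leaves room for improvement in three directions. It controls only the planner's value, and its authors point out that the computed mechanism need not resemble an optimal one. It gives no exact solution. Finally, their experiments, which use polynomial utilities and uniform distributions, converge much faster than the bound predicts. One might hope that these limitations disappear once the utility is given by a formula.

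We therefore study the following question: *If the risk is uniform and the planner's utility is an explicit concave polynomial, can the optimal design be computed, either exactly or to high precision?*

### 1.2 Our setting and main contributions

We fix one environment from the model of Shah et al. (2023) and vary only the planner's utility $h(y;\theta)$, where $y$ is the mass of remote workers and $\theta\in[0,1]$ is the risk. All our utilities are strictly concave rational polynomials with a common Lipschitz bound.

Our main result, Theorem 1, concerns the mechanism itself. For one fixed polynomial, the optimal value is $2$ and is attained. Yet no algorithm can produce, for every $\epsilon$, a distribution within distance $\epsilon$ of the joint law of $(y,\theta)$ under some optimal mechanism. The outcomes of increasingly accurate designs do approach the set of optimal outcomes, but no computable sequence of designs does so at a computable rate.

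Theorem 2 shows that it is undecidable whether the optimal value reaches $2$, even for polynomials of bounded degree. Theorem 3 shows that high-precision approximation of the value, with the degree part of the input, is PSPACE-hard and lies in polynomial space.

All three lower bounds come from one reduction (Proposition 1). It makes Bayes' rule carry out logical deductions: high-risk states compete to be pooled with scarce low-risk states, and the exhaustion of some low-risk states forces the exhaustion of others. The two main difficulties are to simulate unbounded computation with a single real coordinate, and to impose the required pooling pattern with a single polynomial under a uniform prior.

### 1.3 Related Work

The model belongs to the literature begun by Kamenica and Gentzkow (2011). When the sender's payoff depends only on the posterior mean, some optimal mechanism has a simple interval structure (Kleiner et al. 2021, Arieli et al. 2023). For nonlinear dependence on the state, the closest work is Kolotilin et al. (2023). They show that pooling states in pairs is sufficient, develop a duality theory, and describe optimal signals under further conditions. Our multipliers have the form of their dual variables. Theorem 1 shows that no computable description of optimal signals covers all polynomial utilities.

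The earlier hardness results we know rely on features that are absent here. Dughmi and Xu (2016) prove #P-hardness when the state has many independent coordinates, and Zabarnyi (2026) studies many receivers on a network. Chen et al. (2025) treat a scalar state, but their NP-hardness result restricts the sender to interval partitions. In the related area of optimal transport, Taşkesen et al. (2021) prove #P-hardness in growing dimension. We know of no earlier uncomputability or PSPACE-hardness result for unrestricted, one-shot public signaling about a scalar state.

We borrow several ideas. Computable functions without computable maximizers go back to Specker (1959); our objective is specified by finitely many rational numbers. Cellular automata that compute inside merging segments appear in Boyer et al. (2015), with random initial configurations. We give a merging rule that works for a coding of an irrational rotation. In logarithmic coordinates, the resulting recursion is a Boolean delay equation (Ghil et al. 2008). Our polynomial-space algorithm adapts the variable-doubling idea of Hochbaum et al. (1993) and uses the matching algorithm of Fenner et al. (2016).

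## 2 Model and Problem Formulation

### 2.1 Agents and Information Environment

A unit mass of agents choose between remote and in-person work. Remote work pays zero. If a mass $y$ works remotely, an agent with value $v$ receives $v-\theta(1-y)$ from attending. The values and the unknown state $\theta$ are both uniform on $[0,1]$. In the notation of Shah et al. (2023), $F=G=\mathrm{Unif}[0,1]$, $c_1(y)=1-y$ and $c_2=0$.

The planner commits to a mechanism $\pi$ that draws a public signal from a distribution depending on $\theta$. The signal set may be infinite. Let $\mu$ denote the posterior mean. For every bounded measurable $q$,

$$\mathbb E[q(\mu)(\theta-\mu)]=0. \tag{1}$$

The marginal agent satisfies $y=\mu(1-y)$, so the equilibrium remote mass is $y=m(\mu)=\mu/(1+\mu)$.

### 2.2 Planner preferences and information design problem

The value of $\pi$ is $V_h(\pi)=\mathbb E[h(m(\mu);\theta)]$, and $V_h^*=\sup_\pi V_h(\pi)$. The *outcome* of $\pi$ is the joint law of $(y,\theta)$. We compare outcomes in the Wasserstein distance, which is the largest difference between their integrals of a 1-Lipschitz function. An *optimal outcome* is the outcome of a mechanism with value $V_h^*$.

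**Definition 1.** A *regular polynomial* is a polynomial $h(y;\theta)$ with rational coefficients that, on $[0,1]^2$, is strictly concave, takes values in $[0,3]$, and is 4-Lipschitz in each argument. It is given as the full list of its coefficients in binary.

## 3 Preferences that Encode Programs

### 3.1 Interval programs

**Definition 2.** An *interval program* has finitely many predicate symbols and finitely many *clauses*

$$C:\qquad P(x)\leftarrow Q_1(f_1(x)),\dots,Q_r(f_r(x)),\qquad x\in X_C .$$

Here $r\ge0$, the set $X_C=(a,b]\subseteq(0,1]$ is nonempty with rational endpoints, and each $f_i$ is a strictly increasing rational affine map from $X_C$ into $(0,1]$. The left side is the *head* and the right side is the *body*. A clause may have no head, in which case it is a *goal*.

An *atom* is an expression $P(x)$ with $x\in(0,1]$. An *instance* is a pair $(C,x)$ with $x\in X_C$. No atom has rank $0$. An atom has *rank* at most $t$ if it is the head of an instance whose body atoms all have rank at most $t-1$. Atoms of finite rank are *derivable*, and an instance *fires* if all its body atoms are derivable.

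The program is *unambiguous* if each atom is the head of at most one firing instance. It is *consistent* if no goal instance fires.

A *link* $e$ is an occurrence of a predicate $P(e)$ in the head or body of a clause $C(e)$. Its map is $f_e$, which is the identity for a head. Its *atom at $x$* is $P(e)$ evaluated at $f_e(x)$.

Call $O\subseteq(1/4,1)$ *effectively open* if it is the union of a computably enumerable family of rational open intervals. Finite programs can describe all such sets up to measure zero (see Appendix A.1).

**Lemma 1.** *Let $O_0,O_1$ be effectively open. There is an unambiguous program without goals, containing predicates $A_0,A_1$, with the following property. For $i=0,1$, the set of $x\in(1/4,1]$ for which $A_i(x)$ is derivable is contained in $O_i$ and contains almost every point of $O_i$.*

### 3.2 From programs to polynomials

We represent each instance $(C,x)$ by a state $b_C(x)$ near $1$, and each atom by a state near $0$. To avoid a loss, the planner must pool the state of each instance with the states of its atoms. Using the head consumes all the probability of that atom, while using a body atom consumes only a small share. If every body atom is exhausted, the head must be exhausted too. A goal whose body is exhausted has no option left.

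Each link has its own window of posterior means, so the outcome records which link was used.

**Proposition 1.** *Consider an unambiguous program of bit size $s$, with $n$ predicates and clauses in total and $E\ge1$ links. In time polynomial in $s$, one can compute a regular polynomial $h$ of degree $O(n+E)$, strictly increasing rational affine maps $b_C:X_C\to[0,1]$, and disjoint closed rational intervals $W_e\subset[0,1]$, such that $V_h^*\le2$ and the following hold.*

*(a) If the program is consistent, some mechanism has value $2$.*

*(b) If all body atoms of some goal instance have rank at most $R$, where $R\geq1$, then $V_h^*\le 2-2^{-(sR)^{c}}$ for an absolute constant $c$.*

*(c) Under any mechanism of value $2$, the following holds almost surely. If $\theta=b_C(x)$ for a goal instance $(C,x)$, then $\mu\in W_e$ for a link $e$ of $C$ whose atom at $x$ is not derivable.*

The proof is in Appendix A.1. A polynomial that vanishes on a segment vanishes on the whole line, which creates unintended ways to pool states. Much of the construction serves to block them.

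## 4 Exactly Optimal Design

We first show that a guarantee in value cannot be turned into a guarantee on the outcome. The proofs for this section are in Appendix A.2.

**Theorem 1.** *There is a regular polynomial $h$ for which $V_h^*=2$ is attained and the following task is impossible for every algorithm: given any rational $\epsilon>0$, output a finitely supported rational distribution within distance $\epsilon$ of some optimal outcome.*

The algorithm may be tailored to this $h$, and it may approximate a different optimal outcome for each $\epsilon$. In particular, no optimal mechanism has a computable outcome.

The linear program of Shah et al. (2023) returns an *interval-based* mechanism. Such a mechanism has finitely many signals and uses a fixed signal distribution on each of finitely many intervals.

**Corollary 1.** *Take $h$ from Theorem 1. Let $(\pi_j)$ be a computable sequence of interval-based mechanisms with rational data, and let $r_j\to0$ be a computable sequence of positive rationals. For infinitely many $j$, the outcome of $\pi_j$ is at distance greater than $r_j$ from every optimal outcome.*

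The set of outcomes is weakly compact and the objective is continuous. Hence the distance in Corollary 1 does tend to zero whenever $V_h(\pi_j)\to V_h^*$. What fails is the existence of a computable rate.

The same reduction rules out exact comparison of values.

**Theorem 2.** *There is an integer $d_0$ such that it is undecidable whether a given regular polynomial of degree at most $d_0$ satisfies $V_h^*\ge2$.*

The first-order theory of the ordered real field is decidable (Tarski 1951). Thus no formula of that theory expresses $V_h^*$ in terms of the coefficients of these polynomials.

## 5 High-Precision Design

The optimal value can always be approximated. We now determine the cost of doing so to many digits (see Appendix A.3).

**Theorem 3.** *Given a regular polynomial $h$ of arbitrary degree and a positive integer $b$ in unary, consider the task of computing a rational within $2^{-b}$ of $V_h^*$. This task is PSPACE-hard and can be performed in polynomial space. It can therefore be performed in polynomial time if and only if $\mathrm P=\mathrm{PSPACE}$.*

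For hardness, we encode a quantified Boolean formula in a program of polynomial rank. For the upper bound, we approximate $V_h^*$ by the normalized size of a maximum matching in an unweighted bipartite graph. The graph is exponentially large, but it never has to be stored.

## 6 Concluding Remarks

A scalar state, a uniform prior and a concave polynomial utility do not make optimal information design computable. Any method covering this whole class must settle for a weaker guarantee, such as the approximation in value given by Shah et al. (2023).

Our examples are worst cases. Their degrees are very large, and we have not estimated $d_0$. Their concavity comes from a term whose expectation is the same under all mechanisms, and the term that encodes the program has small amplitude. They do not suggest that moderate accuracy in value is hard to obtain. The smallest degree at which Theorems 1 and 2 hold remains open, as does PSPACE-hardness at a fixed degree.

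## A Appendix

### A.1 Proofs for Sec. 3

#### Proof of Lemma 1

We build a cellular automaton whose cells are the points of a circle, and then express its evolution as a program.

**Cells and labels.** Identify $(1/4,1]$ with the circle $\mathbb R_{>0}/4^{\mathbb Z}$, carrying the logarithmic metric and its normalized Haar measure. This measure has the same null sets as Lebesgue measure. Multiplication by $3$ is a rotation $T$ through the irrational fraction $\log_4 3$ of a turn, so $T$ and $T^2$ are ergodic.

The left and right neighbors of a cell $\xi$ are $T^{-1}\xi$ and $T\xi$. Its label $\chi(\xi)$ is $+1$ on $(1/2,1]$ and $-1$ on $(1/4,1/2]$. These are half-circles, so $\chi$ has mean zero.

For a word $w\in\{\pm1\}^L$ and a position $j\le L$, define

$$D(w,j)=\{\xi:\chi(T^{i-j}\xi)=w_i\text{ for }1\le i\le L\}.$$

This is a finite union of rational intervals, computable from $(w,j)$. Its diameter tends to zero uniformly as $L\to\infty$. Indeed, two points at distance at least $\delta$, rotated together, have different labels whenever the first lies in a certain arc of length $\delta$. For $L$ large in terms of $\delta$, any $L$ consecutive points of an orbit meet every such arc.

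Let $\mathcal C_i$ consist of the pairs $(w,j)$ for which $D(w,j)$ lies in one of the intervals enumerated for $O_i$. Both sets are computably enumerable. Fix one machine that enumerates them.

**The automaton.** Each orbit is divided into finite segments, initially single cells. Each segment has marked ends and one Turing head. In a segment of length $L$, the head performs the following job.

1. It clears its work tape and runs the enumerator for $L$ steps.
2. For each pair $(w,j)\in\mathcal C_i$ produced, and each occurrence of $w$ among the labels of the segment, it puts a permanent *mark* $i$ on the $j$th cell of that occurrence.
3. If the labels of the segment have nonnegative sum, it waits at the right end in a state $+$. Otherwise it waits at the left end in a state $-$.

The job terminates and uses $O(L)$ space, so it fits inside the segment with a fixed finite alphabet.

When a waiting $+$ head is immediately to the left of a waiting $-$ head, the two segments merge. One head disappears and the other restarts the job. No head can enter two merges at once. These rules define a finite-state automaton in which each cell reads only itself and its two neighbors.

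**Claim.** *On almost every orbit, every boundary between segments is eventually removed.*

Suppose that the cells which remain left ends forever form a set $Z$ of positive measure. By ergodicity, $Z$ divides almost every orbit into finite blocks. Each block eventually becomes a single segment and waits forever, so no $+$ block is immediately followed by a $-$ block.

If the left ends of both types had positive measure, almost every orbit would contain a $+$ block and a later $-$ block. It would then contain an adjacent pair in this order. Hence almost all blocks have the same type.

That type cannot be $-$. Otherwise every block has label sum at most $-1$, and the ergodic theorem gives $\chi$ a negative mean. So the block sums are nonnegative. Since $\chi$ has mean zero, the ergodic theorem now shows that the left ends of blocks with positive sum form a null set.

Thus, on almost every orbit, all blocks have sum zero and hence even length. Such an orbit visits $Z$ at times of only one parity. This contradicts the ergodicity of $T^2$ and proves the claim.

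A cell that receives mark $i$ lies in $O_i$, by the definition of $\mathcal C_i$. Conversely, take $\xi\in O_i$ on an orbit satisfying the claim. For some $L_0$, all label words of length $L_0$ that cover $\xi$, paired with the position of $\xi$, belong to $\mathcal C_i$. These finitely many pairs are enumerated in finitely many steps. Therefore every sufficiently long segment containing $\xi$ marks it. By the claim, the segment containing $\xi$ merges infinitely often, and it completes its job before each merge. Hence $\xi$ receives mark $i$.

**The program.** Let each cell also store which of $(1/4,1/3]$, $(1/3,3/4]$ and $(3/4,1]$ contains it. For $x\in(4^{-t-1},4^{-t}]$, let $c(x)$ be the state of cell $4^tx$ at time $t$.

At the previous time, the same cell is represented by $4x$. Its right neighbor is represented by $12x$ or $3x$, and its left neighbor by $4x/3$ or $16x/3$. The stored interval determines which alternatives apply. So, for a finite table $\Phi$,

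$$c(x)=\Phi\big(c(4x/3),c(3x),c(4x),c(16x/3),c(12x)\big),\qquad x\in(0,1/16]. \tag{2}$$

On $(1/16,1]$, the function $c$ is constant on each of finitely many rational intervals $(a,b]$.

Introduce a predicate $S_\sigma$ for each cell state $\sigma$. Use clauses with empty bodies to specify $c$ on $(1/16,1]$, and one clause for each entry of the table in (2). All multipliers in (2) are at least $4/3$. By induction, $S_\sigma(x)$ is derivable exactly when $c(x)=\sigma$, and it is then the head of exactly one firing instance.

Finally, for each $i$ and $\sigma$, add on $(0,1]$ the clause

$$\begin{aligned}A_i(x)&\leftarrow S_\sigma(x)&&\text{if $\sigma$ carries mark $i$,}\\ A_i(x)&\leftarrow S_\sigma(x),\,A_i(x/4)&&\text{otherwise.}\end{aligned}$$

Only the clause with $\sigma=c(x)$ can fire at $x$, so the program is unambiguous. For $x\in(1/4,1]$, the atom $A_i(x)$ is derivable exactly when cell $x$ eventually receives mark $i$. ∎

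#### Proof of Proposition 1

**Step 1: States and lines.** Number the predicates and clauses together by distinct indices $i(P),i(C)\in\{1,\dots,n\}$, and number the links $e=1,\dots,E$. Let $\Lambda\ge\max(E,2)$ be the least integer for which all slopes $f_e'$ lie in $[1/\Lambda,\Lambda]$. Set

$$k=\Lambda^2,\qquad K=10\Lambda,\qquad \kappa=\frac1{1000\Lambda},\qquad B=\frac{4k}{\kappa}.$$

Put $\rho_e=1+e/E$ for a head link and $\rho_e=(1+e/E)/(2k)$ for a body link. These numbers are distinct and lie in $[1/(2k),2]$. Put $\ell_C=1/\rho_e$ if $C$ has head link $e$, and $\ell_C=1$ if $C$ is a goal.

The numbers $w_e=1/(1+\kappa\rho_e)$ lie in $(0.999,1)$. They are separated from one another and from $1$ by $\Lambda^{-O(1)}$. We can therefore choose a rational $\Delta=\Lambda^{-O(1)}$ such that the windows

$$W_e=[w_e-1000k\Delta,\;w_e+1000k\Delta]$$

are disjoint and contained in $(0.99,1)$. In particular, $\Delta<10^{-6}/k$. With $\omega=\Delta/K^{n+1}$, define

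$$a_P(x)=\kappa\omega\big(K^{i(P)}+x\big),\qquad b_C(x)=1-\Delta+\omega\big(K^{i(C)}+\ell_Cx\big).$$

The *atom states* $a_P(x)$, for $x\in(0,1]$, form disjoint intervals in $(0,\kappa\Delta)$. The *instance states* $b_C(x)$, for $x\in X_C$, form disjoint intervals in $(1-\Delta,1)$.

Extend all affine maps to $\mathbb R$. For each link, put

$$a_e=a_{P(e)}\circ f_e,\qquad b_e=b_{C(e)},\qquad \mu_e=\frac{b_e+\kappa\rho_ea_e}{1+\kappa\rho_e}.$$

In the $(\mu,\theta)$ plane, let $L_e^-$ be the line traced by $(\mu_e(x),a_e(x))$, and $L_e^+$ the line traced by $(\mu_e(x),b_e(x))$.

**Lemma 2.** *For every link $e$ and real $x$:*

*(i) If $b_e(x)\in[1-\Delta,1]$ or $a_e(x)\in[0,\Delta]$, then $\mu_e(x)\in W_e$.*

*(ii) Both lines have slopes in $(0,2]$. Within the unit square, points of $L_e^-$ satisfy $\mu>0.99$ and $\theta\le0.001$. Points of $L_e^+$ in the square satisfy $0<\theta-\mu\le0.001$, and also $\theta-\mu\ge1/B$ when $\theta\ge0.58$.*

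*(iii) If $a_e(x)$ is an atom state and $b_e(x)$ is an instance state, then $x\in X_{C(e)}$.*

*Proof.* Write $C=C(e)$ and $P=P(e)$. We have $a_e=\sigma(b_e-1)+\zeta$ for a constant $\zeta$, where

$$\sigma=\kappa f_e'/\ell_C\in[1/(1000k),\,0.002].$$

Evaluating at a point of $X_C$ gives $0<\zeta\le\Delta$. Under either hypothesis of (i), both $|a_e|$ and $|b_e-1|$ are at most $1000k\Delta$. Since $\mu_e-w_e$ is a convex combination of $a_e$ and $b_e-1$, part (i) follows.

The slope of $L_e^+$ is $(1+\kappa\rho_e)/(1+\kappa\rho_e\sigma)\in[1,1.001]$, and the slope of $L_e^-$ is $\sigma$ times this. By (i), $L_e^-$ crosses $\theta=0$ inside $W_e$, which gives the bounds for $L_e^-$. On $L_e^+$,

$$\theta-\mu=\frac{\kappa\rho_e}{1+\kappa\rho_e}\big(\theta+\sigma(1-\theta)-\zeta\big).$$

For $\theta\in[0,1]$, the last factor lies between $\max(\sigma,\theta)-\Delta>0$ and $1$. Since $\kappa/(2k)\le\kappa\rho_e\le0.001$, this proves (ii).

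For (iii), suppose the two states belong to a predicate $P'$ and a clause $C'$. Fix $x_0\in X_C$. For some $|t_1|,|t_2|\le1$,

$$\ell_C(x-x_0)=K^{i(C')}-K^{i(C)}+t_1,\qquad f_e'\cdot(x-x_0)=K^{i(P')}-K^{i(P)}+t_2 .$$

Suppose $C'\ne C$. The first right side has absolute value in $[K^j/2,K^j]$ for a clause index $j$. The second has absolute value at most $1$, or in $[K^{j'}/2,K^{j'}]$ for a predicate index $j'\ne j$. The ratio of these absolute values is then at most $2/K$ or at least $K/2$. This contradicts $f_e'/\ell_C\in[1/\Lambda,2\Lambda]$. So $C'=C$, and $x\in X_C$. ∎

**Step 2: The polynomial.** Call $a\in[0,0.001]$ a *spare state* if it is not an atom state, and call $0.6-2a$ its *guard state*. Guards will use up the spare states, making them unavailable to instances. Add the lines

$$L_0^-:\ \theta=0.4-\mu,\qquad L_0^+:\ \theta=2\mu-0.2.$$

Consider the states that are neither instance states nor guard states. Up to finitely many points, they form a union of $O(n)$ nonoverlapping closed rational intervals $J$ of length at most $0.001$. We take $[0,0.001]$ to be one of them.

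Let $\theta_J:[-1,1]\to J$ be the increasing affine bijection. For each $J$ and each $\mu_0\in\{0.48,0.52\}$, take the ellipse

$$10^4(\mu-\mu_0)^2+\theta_J^{-1}(\theta)^2-1=0. \tag{3}$$

Let $\Gamma\subset\mathbb R^2$ be the union of all $2E+2$ lines and all rectangles $[0.47,0.53]\times J$. Write each line as $\theta-\alpha\mu-\beta=0$. Let $\Pi(\mu,\theta)$ be the product of these linear forms and of the left sides of (3).

The degree of $\Pi$ is $d=O(n+E)$, and its zero set lies in $\Gamma$. At sup-distance greater than $\eta\in(0,1)$ from $\Gamma$, every factor exceeds $\eta$ in absolute value. At such points,

$$|\Pi|\ge\eta^d. \tag{4}$$

Define the polynomials

$$g(y,\theta)=(1-y)^{2d}\,\Pi\Big(\frac y{1-y},\theta\Big)^2,\qquad h_0(y,\theta)=y(1-y)\theta-y^2+\tfrac13-\theta^2 .$$

Let $\|g\|_1$ be the sum of the absolute values of the coefficients of $g$. Set

$$\lambda=\frac1{4(\deg g)^2\|g\|_1},\qquad h=2+h_0-\lambda g.$$

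On the unit square, $\lambda g$ and its partial derivatives of order at most two are bounded by $1/4$ in absolute value. The function $h_0$ takes values in $[-5/3,1/2]$, and its first partial derivatives are bounded by $3$. Its Hessian has diagonal entries at most $-2$ and off-diagonal entries in $[-1,1]$. Hence $h$ is regular. All these data can be computed in polynomial time.

At equilibrium, $y(1-y)\theta-y^2=y(1-y)(\theta-\mu)$. By (1), $\mathbb E[h_0]=0$ under every mechanism. Thus

$$V_h(\pi)=2-\lambda\,\mathbb E\big[(1+\mu)^{-2d}\,\Pi(\mu,\theta)^2\big]. \tag{5}$$

The value is at most $2$, with equality exactly when $\Pi(\mu,\theta)=0$ almost surely.

**Step 3: Proof of (a).** Assume consistency. For each instance $(C,x)$, select the head link if the instance fires. Otherwise select the first body link whose atom is not derivable. This selection is Borel measurable.

If $e$ is selected, create a signal $(e,x)$ that pools all the mass $\omega\ell_C\,dx$ at $b_e(x)$ with mass $\kappa\rho_e\omega\ell_C\,dx$ at $a_e(x)$. Its posterior mean is $\mu_e(x)$, so $(\mu,\theta)$ lies on $L_e^\pm$.

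This signal takes the fraction $\rho_e\ell_C/f_e'$ of the atom state. The fraction equals $1$ for a head link and is at most $1/E$ for a body link. A derivable atom is used by one head and no body link. Any other atom is used by no head and at most $E$ body links. Hence no state is overdrawn.

Next, pool each spare state $a$ entirely with its guard. Their masses are in the ratio $1:2$, so the posterior mean is $0.4-a$, and $(\mu,\theta)$ lies on $L_0^\pm$.

The remaining mass lies in the intervals $J$, with density $1$ on all of them except $[0,0.001]$. Disclose the relative position $t=\theta_J^{-1}(\theta)$, but not $J$.

For each $t$, the conditional law of $\theta$ can be obtained from the uniform law by deleting mass at most $0.004$, renormalizing, and moving each point by at most $0.001$. It is therefore within Wasserstein distance $0.005$ of the uniform law. Its mean $\bar\theta$ lies in $[0.495,0.505]$, and its variance $v$ exceeds $0.07$. Put

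$$\mu_-=0.48-0.01\sqrt{1-t^2},\qquad \mu_+=0.52+0.01\sqrt{1-t^2},\qquad r=\frac{\bar\theta-\mu_-}{\mu_+-\mu_-}.$$

Along with $t$, announce $+$ with probability

$$r+r(1-r)(\mu_+-\mu_-)(\theta-\bar\theta)/v,$$

and announce $-$ otherwise. This is a valid probability because $\mu_+-\mu_-\le0.06<v$. The two posterior means are

$$\bar\theta+(1-r)(\mu_+-\mu_-)=\mu_+,\qquad \bar\theta-r(\mu_+-\mu_-)=\mu_-.$$

So $(\mu,\theta)$ lies on one of the ellipses (3). By (5), the mechanism has value $2$.

**Step 4: Prices.** We no longer assume consistency. Let $D\le2^s$ be the product of the absolute values of all nonzero numerators and denominators in the program. By induction on $t$, the set of $x$ where $P(x)$ has rank at most $t$ is a union of intervals $(a,b]$ with endpoints in $D^{-t}\mathbb Z$.

Fix $R\ge1$. Give an atom of rank $t\le R$ the *price* $(4k)^{-t}$, and give all other atoms price $0$. Let $\gamma_e(x)$ be the price of the atom of link $e$ at $x$. Define $p$ on states as follows:

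- At an atom state, $p$ is the price of the atom divided by $\kappa$.
- If $(C,x)$ fires and has head link $e$, then $p(b_C(x))=-\rho_e\gamma_e(x)$.
- For spare $a$, set $p(a)=3B(0.4-2a)$ and $p(0.6-2a)=-3B(0.2-a)$.
- Elsewhere, $p=0$.

By unambiguity, the contributions of the first two items to $\int p$ cancel. Those of the third item cancel each other. Hence $\int_0^1p=0$. Note that $p\ge B$ at spare states, $p\ge-B$ at guards, $p\ge-1/8$ at instance states, and $p\ge0$ elsewhere.

Define $q\ge0$ on posterior means as follows:

- For $x\in X_{C(e)}$, set $q(\mu_e(x))=\gamma_e(x)/[\kappa(\mu_e(x)-a_e(x))]$.
- If $x\notin X_{C(e)}$ but $b_e(x)$ is an instance state, set $q(\mu_e(x))=B$.
- For spare $a$, set $q(0.4-a)=3B$.
- On $[0.58,0.62]$, set $q=2B^2$. Elsewhere, $q=0$.

Lemma 2(i) and the disjointness of the windows show that $q$ is well defined. Also $q\le B$ on $(0.99,1]$. Put $\Psi_R(\mu,\theta)=p(\theta)+q(\mu)(\theta-\mu)$. By (1), every mechanism satisfies

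$$\mathbb E[\Psi_R]=0. \tag{6}$$

**Lemma 3.** *Let $(\mu,\theta)\in\Gamma\cap[0,1]^2$, where $\theta$ is not an endpoint of any $J$. Then $\Psi_R\ge0$. If $\theta=b_C(x)$ for a goal instance, then $\Psi_R\ge(4k)^{-R-1}$, unless $\mu=\mu_e(x)$ for a link $e$ of $C$ with $\gamma_e(x)=0$.*

*Proof.* First suppose $\mu\in[0.58,0.62]$. The point lies on $L_0^+$ or on some $L_e^+$, so $\theta-\mu\ge1/B$. Hence $\Psi_R\ge-B+2B=B$. This covers all instance states on $L_0^+$ and all guard states on the lines $L_e^+$ with $e\geq1$. For other values of $\mu$, there are four cases.

*A rectangle.* Here $q=0$ and $p\ge0$.

*The lines $L_0^\pm$.* If $\mu=0.4-a$ for a spare $a$, substitution gives $\Psi_R=0$. Otherwise $q=0$ and $p\ge0$.

*A point $(\mu_e(x),a_e(x))$.* By Lemma 2(ii), $q\le B$, and $\theta$ is a spare state or an atom state. If it is spare, $p\ge B$ suffices. If $x\in X_{C(e)}$, substitution gives $\Psi_R=0$. In the remaining case, Lemma 2 shows that $\mu\in W_e$ and that $b_e(x)$ is not an instance state. Then $q=0$ and $p\ge0$.

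*A point $(\mu_e(x),b_e(x))$.* Here $\Psi_R\ge p(\theta)$, so only instance states need attention. If $x\notin X_{C(e)}$, then $q=B$ and $\Psi_R\ge7/8$. If $x\in X_{C(e)}$, the identity $b_e-\mu_e=\kappa\rho_e(\mu_e-a_e)$ gives

$$\Psi_R=p(b_e(x))+\rho_e\gamma_e(x). \tag{7}$$

The first term is negative only if the instance fires and its head has some rank $t\le R$. It is then at least $-2(4k)^{-t}$. For the head link, (7) vanishes. By unambiguity, each body atom has rank at most $t-1$, so a body link has $\rho_e\gamma_e(x)\ge2(4k)^{-t}$. Thus (7) is nonnegative.

For a goal, (7) equals $\rho_e\gamma_e(x)$, which is at least $(4k)^{-R-1}$ unless $\gamma_e(x)=0$. At every other point considered whose state belongs to a goal, we found $\Psi_R\ge7/8$. ∎

**Step 5: Proof of (c).** By (5), a mechanism of value $2$ is supported on $\Gamma$. Lemma 3 and (6) imply that, almost surely, $\Psi_R=0$ for every $R$. At a goal state $b_C(x)$, it follows that $\mu=\mu_e(x)\in W_e$ for a link $e$ of $C$ whose atom has rank greater than $R$. The windows are disjoint, so the link does not depend on $R$. Its atom is therefore not derivable.

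**Step 6: Proof of (b).** Let $C$ be the given goal. Let $Y$ be the set of states $b_C(x)$ for which all body atoms have rank at most $R$. It is a finite union of intervals, of total length at least $\omega D^{-R-1}$. Put

$$\widetilde\Psi=\Psi_R-(4k)^{-R-1}\,\mathbb I\{\theta\in Y\}.$$

This function is nonnegative at all points covered by Lemma 3.

Let $Z_q$ consist of $0$, $1$ and the endpoints of the pieces defining $q$. Let $Z$ consist of $0$, $1$, the endpoints of the pieces defining $p$, the endpoints of the intervals of $Y$ and of every $J$, and the ordinates of all our lines at the points of $Z_q$.

By (6) and the definitions in Step 4, there is a number $H=2^{(sR)^{O(1)}}\ge1$ with the following properties:

- Every mechanism has $\mathbb E[\widetilde\Psi]\le-1/H$.
- We have $|Z|\le H$ and $|\widetilde\Psi|\le H$.
- The function $\widetilde\Psi$ is $H$-Lipschitz in the sup norm on each rectangle of the unit square whose $\mu$-range avoids $Z_q$ and whose $\theta$-range avoids $Z$.

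Set $\eta=H^{-3}/100$. Suppose that $(\mu,\theta)\in[0,1]^2$ is within $\eta$ of a point $(\mu',\theta')\in\Gamma$, and that $\theta$ is farther than $3\eta$ from $Z$. The closed interval between $\theta$ and $\theta'$ then avoids $Z$.

The closed interval between $\mu$ and $\mu'$ also avoids $Z_q$. If $(\mu',\theta')$ is on a line, this holds because all slopes are at most $2$ in absolute value. If it is in a rectangle, this holds because $Z_q$ misses $[0.46,0.54]$. So Lemma 3 applies at $(\mu',\theta')$, and $\widetilde\Psi(\mu,\theta)\ge-H\eta$.

The probability that $\theta$ is within $3\eta$ of $Z$ is at most $6\eta H$. Therefore

$$1/H\le H\eta+H\big(6\eta H+\mathbb P\{\operatorname{dist}((\mu,\theta),\Gamma)>\eta\}\big),$$

so the last probability is at least $\eta$. By (4) and (5),

$$V_h(\pi)\le2-\lambda\,4^{-d}\eta^{2d+1}$$

for every mechanism. Since $d$ and $\log(1/\lambda)$ are polynomial in $s$, this proves (b). ∎

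### A.2 Proofs for Sec. 4

For $i=0,1$, let $U_i$ be the set of positive integers $j$ such that the $j$th Turing machine halts on input $j$ with output $i$. These sets are disjoint and computably enumerable. By diagonalization, no computable set contains one and avoids the other. Define the disjoint intervals $I_j$ and the effectively open sets $O_i$ by

$$I_j=\big(\tfrac12+2^{-j-2},\ \tfrac12+2^{-j-1}\big),\qquad O_i=\bigcup_{j\in U_i}I_j.$$

Let $\mathcal P$ be the program that Lemma 1 gives for $O_0,O_1$. Adding goals to it preserves unambiguity.

#### Proof of Theorem 1

Add to $\mathcal P$ the goal

$$C:\qquad\leftarrow A_0(x),A_1(x),\qquad x\in(1/4,1],$$

with links $e_0,e_1$. The program is consistent because $O_0\cap O_1=\emptyset$. Proposition 1 gives a regular polynomial $h$ for which $V_h^*=2$ is attained.

If $j\in U_i$, then $A_i(x)$ is derivable for almost every $x\in I_j$. By Proposition 1(c), every optimal mechanism has $\mu\in W_{e_{1-i}}$ almost surely on the event $\theta\in b_C(I_j)$.

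Fix a continuous rational piecewise linear function $\psi$ that equals $1$ on $m(W_{e_1})$ and $-1$ on $m(W_{e_0})$. Let $\tau_j$ be the symmetric tent function supported on the closure of $b_C(I_j)$, with integral $1$. Every optimal outcome satisfies

$$\mathbb E[\psi(y)\tau_j(\theta)]=\begin{cases}1&\text{if }j\in U_0,\\-1&\text{if }j\in U_1.\end{cases}$$

From $j$ we can compute a Lipschitz bound $L_j$ for this integrand. Suppose the algorithm in the theorem existed. Run it with $\epsilon=1/(2L_j)$ and compute the integral under its output. The result is positive for $j\in U_0$ and negative for $j\in U_1$. This procedure halts for every $j$ and separates the two sets, a contradiction. ∎

#### Proof of Corollary 1

Suppose the conclusion fails for all $j\ge j_0$. Given $\epsilon$, search for $j\ge j_0$ with $r_j<\epsilon/2$. The outcome of $\pi_j$ is a finite rational mixture of uniform laws on rational segments. We can therefore compute a finitely supported rational distribution within $\epsilon/2$ of it. This distribution is within $\epsilon$ of an optimal outcome, contradicting Theorem 1. ∎

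#### Proof of Theorem 2

Given $j$, add to $\mathcal P$ the goal $\leftarrow A_0(x)$, with $x$ ranging over $I_j$ together with its right endpoint. This program is consistent exactly when $j\notin U_0$. By Proposition 1(a) and (b), its polynomial satisfies $V_h^*\ge2$ exactly when $j\notin U_0$, which is undecidable. The numbers of predicates, clauses and links do not depend on $j$, so the degrees are bounded. ∎

### A.3 Proof of Theorem 3

**Hardness.** Deciding the truth of a quantified Boolean formula

$$\mathsf Q_rz_r\cdots\mathsf Q_1z_1\,\varphi(z_1,\dots,z_r)$$

is PSPACE-complete (Stockmeyer and Meyer 1973). We may assume that $\varphi$ uses gates with at most two inputs.

We define Boolean functions on $(0,1]$. Let $d_1$ be $0$ on $(0,1/2]$ and $1$ on $(1/2,1]$. Let $d_{j+1}(x)$ equal $d_j(2x)$ on the first interval and $d_j(2x-1)$ on the second. These are the binary digits of $x$.

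Introduce one function for each gate of $\varphi$, ending with $g_0=\varphi(d_1,\dots,d_r)$. Then set

$$g_j(x)=g_{j-1}(x/2)\star_j g_{j-1}((1+x)/2),$$

where $\star_j$ is OR if $\mathsf Q_j=\exists$ and AND otherwise. The two arguments prepend the digits $0$ and $1$ to $x$. By induction, $g_r$ is constant and equals the truth value of the formula.

For each function and each bit, create a predicate asserting that the function takes this value. Create one clause for each case of each definition and each tuple of argument values. The derivable atoms are exactly the true assertions, the program is unambiguous, and every finite rank is at most the number of functions.

Add a goal on $(0,1]$ whose body asserts $g_r(x)=0$. By Proposition 1, $V_h^*=2$ if the formula is true. Otherwise $V_h^*\le2-2^{-t}$, where $t$ is a fixed polynomial in the length of the formula. An approximation within $2^{-t-2}$ distinguishes the two cases.

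**Polynomial space.** The function $u(\mu,\theta)=h(m(\mu);\theta)/4$ takes values in $[0,1]$ and is 1-Lipschitz in each argument. Let $N=2^{b+4}$. For $1\le i,j\le N$, put $t_j=j/N$ and $u_{ij}=u(t_i,t_j)$. Define

$$A=\max\Big\{\sum_{i,j}z_{ij}u_{ij}-\sum_i\Big|\sum_jz_{ij}(t_j-t_i)\Big|\ :\ z\ge0,\ \sum_iz_{ij}=\frac1N\text{ for all }j\Big\}.$$

Given a mechanism, round $\mu$ and $\theta$ up to the grid and let $z$ be the resulting law. The utility changes by at most $2/N$, and by (1) the penalty is at most $1/N$.

Conversely, given $z$, send signal $i$ with probability $Nz_{ij}$ on the $j$th grid interval. The posterior mean of a used signal $i$ is within $1/N$ of $\sum_jz_{ij}t_j/\sum_jz_{ij}$. By the Lipschitz bounds, the expectation of $u$ is at least the objective at $z$ minus $2/N$. Hence

$$V_h^*/4-3/N\le A\le V_h^*/4+2/N. \tag{8}$$

By the minimax theorem,

$$A=\min_{q\in[-1,1]^N}\frac1N\sum_j\max_i\{u_{ij}+q_i(t_j-t_i)\}.$$

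Define the possibly empty intervals

$$M_{ij}(a)=\{q\in[-1,1]:u_{ij}+q(t_j-t_i)\le a\}.$$

Then $A$ is the minimum of $\frac1N\sum_jp_j$ over vectors $p$ such that, for each $i$, the intervals $M_{ij}(p_j)$ have a common point. For intervals on a line, pairwise intersection is enough. Some minimizer $p^*$ lies in $[0,2]^N$.

Form a bipartite graph with vertices $(j,l)$ on each side, where $1\le j\le N$ and $0\le l\le4N^2$. Join the left vertex $(j,l)$ to the right vertex $(j',l')$ if $M_{ij}(l/N)\cap M_{ij'}(l'/N)=\emptyset$ for some $i$. Let $\nu$ be the minimum size of a vertex cover. The vertices with $l<Np_j^*$ form a cover, so

$$\nu\le\min\{4N^2,\ 2N^2A+2N\}.$$

In particular, a minimum cover omits some level for every $j$ on each side. Let $l_j$ and $l_j'$ be the lowest omitted levels on the left and right. For all $i,j,j'$, we can choose

$$q\in M_{ij}(l_j/N)\cap M_{ij'}(l'_{j'}/N),\qquad q'\in M_{ij}(l'_j/N)\cap M_{ij'}(l_{j'}/N).$$

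With $p_j=(l_j+l'_j)/(2N)$, the average of $q$ and $q'$ lies in $M_{ij}(p_j)\cap M_{ij'}(p_{j'})$. So $p$ is feasible, and

$$\nu\ge\sum_j(l_j+l'_j)\ge2N^2A.$$

Together with (8), these bounds give $|2\nu/N^2-V_h^*|\le12/N<2^{-b}$.

By König's theorem, $\nu$ is the size of a maximum matching. Testing for a matching of a given size reduces to testing for a perfect matching, by adding dummy vertices joined to all original vertices on the opposite side. Fenner et al. (2016, Theorem 3.1) show that perfect matching in bipartite graphs on $v$ vertices has uniform circuits of size $v^{O(\log v)}$ and depth $O(\log^2v)$. It is therefore decidable in space polylogarithmic in $v$.

Our graph has $2^{O(b)}$ vertices. Each adjacency can be recomputed when needed, in space polynomial in $b$ and the size of $h$. Hence $\nu$ can be computed in polynomial space.

The output has polynomial length, so if $\mathrm P=\mathrm{PSPACE}$, all its bits can be found in polynomial time. The converse follows from hardness. ∎
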